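# The Trade-Off Between Redundancy and Sparsity in Wavelet Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A radial basis function (RBF) network places its nodes freely, whereas a wavelet network selects them from a family fixed in advance. This paper determines the cost of that restriction in dimension $d$. For $0<\theta<1$, let $K=e^{-\theta}\sqrt{(1+\theta)/(1-\theta)}$ and $N=\frac12(1+\theta)e^{1-\theta}$. Suppose that a fixed family of unit-norm nodes approximates in $L^2$ every translate of a unit-norm kernel, with output weights of Euclidean norm at most one. We show that, whatever the kernel, either the redundancy (upper frame bound) is at least $cK^d$ or the number of active nodes is at least $cN^d$, where $c$ depends only on the accuracy. Conversely, for each $\theta$, one wavelet Riesz basis attains both values for all radial kernels with a given bound on the space-bandwidth product, at all centers and widths. The loss is polynomial in $d$, that bound, and the inverse accuracy. For these kernels the same law holds, up to a factor of four in accuracy, when redundancy is measured by counting hidden nodes on a large region. At the orthonormal end of the curve, Gaussians of all widths cost $(e/2)^d\exp(O(d^{1/3}))$ nodes at fixed accuracy.**

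## I. Introduction

A network with one hidden layer can be fitted to a function in two ways. Its nodes can be moved, as in an RBF network with trainable centers and widths. One node then suffices for one local feature, but training is a nonconvex problem. Alternatively, the nodes can be taken from a fixed family. Finding the weights is then a linear problem, but a feature lying between the nodes has to be assembled from several of them.

Wavelet networks follow the second course. Zhang and Benveniste [2] and Pati and Krishnaprasad [3] started from redundant wavelet frames. Zhang, Walter, Miao, and Lee [1] removed the redundancy by replacing the radial nodes with orthonormal scaling functions, in order to obtain a unique and efficient representation. They proved approximation rates whose exponents, for smooth enough targets, do not depend on the dimension. They also observed that the network needs many nodes when there are many inputs, and proposed wavelet packets as a direction for further study. This leaves the basic design question open. How much redundancy must a fixed family have if a given number of its members is to do the work of one freely placed node?

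In this paper we answer the question up to polynomial factors, for $L^2$ error and bounded output weights. The answer is an explicit curve joining the orthonormal network to the RBF network. No fixed family does better than this curve for any kernel. For radial kernels of moderate space-bandwidth product, wavelet bases attain every point of it. In particular, the exponential rates do not depend on which such kernel is used.

Several earlier results are related. Simoncelli *et al.* [4] explained why good behavior under shifts calls for oversampling. Schaback [5] showed that accuracy and conditioning compete in RBF interpolation, and Bi and Deng [6] recently estimated condition numbers of networks with prescribed localized nodes. Hangelbroek and Ron [7] showed that Gaussian networks achieve the $n$-term rates of wavelets. Kashin [8] gave lower bounds for $n$-term approximation in arbitrary orthonormal systems, and Barron [9] separated adjustable nodes from fixed linear spaces. The present work differs in three respects. First, the active nodes may be chosen from an arbitrary family, of arbitrary redundancy. Second, the dependence on the dimension is found exactly at the exponential level. Third, the lower bounds are matched by wavelet bases.

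The proofs draw on known ideas. The lower bound rests on Beckner's inequality [10], and $e/2$ is the constant of the entropic uncertainty principle proved there. Hypercontractivity plays an analogous role in time-space trade-offs for near neighbor search [11]. The construction uses random lattices, as in coding theory [12], the aliasing analysis of shift-invariant spaces [13], and the wavelet sets of Dai, Larson, and Speegle [14]. To pass from most centers to all centers, we borrow a device that Ordentlich, Regev, and Weiss [15] introduced for lattice coverings.

Section II collects background, and Section III defines the networks and their costs. The theorems are stated in Section IV and illustrated in Section V. Section VI is a summary. The proofs are in the Appendices.

## II. Wavelets and Lattices

Throughout, $d\ge2$, $\|\cdot\|$ is the norm of $L^2(\mathbf R^d)$, and $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. We write $f_b=f(\cdot-b)$. The closed unit ball is $U$, and $|E|$ is the measure of $E$.

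### A. Wavelet Sets

Let $\Lambda$ be a lattice with $D$ points per unit volume. Its dual lattice $\Gamma$ has covolume $D$. Given $\rho>1$ and a function $\psi$, put

$$\psi_{j,\lambda}(x)=\rho^{jd/2}\psi(\rho^jx-\lambda),\qquad j\in\mathbf Z,\ \lambda\in\Lambda. \tag{1}$$

A set $W$ is a *wavelet set* if each of the families $\{W+\mu\}_{\mu\in\Gamma}$ and $\{\rho^jW\}_{j\in\mathbf Z}$ partitions $\mathbf R^d$ up to null sets. The functions $D^{-1/2}e^{-2\pi i\lambda\cdot\xi}$ then form an orthonormal basis of $L^2(W)$. Consequently, if

$$\hat\psi=D^{-1/2}\,w\,1_W,\qquad 0<B_0\le w^2\le B, \tag{2}$$

then (1) is a Riesz basis of $L^2(\mathbf R^d)$ with

$$B_0\|c\|_2^2\le\Big\|\sum c_{j,\lambda}\psi_{j,\lambda}\Big\|^2\le B\|c\|_2^2. \tag{3}$$

It is orthonormal when $w=1$. The *condition number* of a Riesz basis is the ratio of the best constants in (3).

### B. Results Used Without Proof

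1) *Beckner [10]:* If $1<p<2$ and $1/p+1/q=1$, then $\|\hat f\|_q\le(p^{1/p}/q^{1/q})^{d/2}\|f\|_p$.

2) *Siegel [16]:* There is a probability measure on the lattices $\Gamma$ of covolume $D$ such that $\sum_{\mu\in\Gamma\setminus0}F(\mu)$ has mean $D^{-1}\int F$ for every Borel function $F\ge0$.

3) *Banaszczyk [17]:* If every nonzero vector of $\Gamma$ has length at least $1$, then every point of $\mathbf R^d$ is within $d/2$ of the dual lattice.

4) *Kopparty, Lev, Saraf, and Sudan [18, Theorem 1]:* Let $\ell$ be prime. A subset of $\mathbf F_\ell^d$ containing a translate of every two-dimensional subspace has density at least $(1+(\ell-1)\ell^{-2})^{-d}\ge1-d/\ell$.

## III. Networks with Fixed Nodes

### A. Redundancy and Active Nodes

A *dictionary* is a countable family $\{e_k\}$ of unit vectors in $L^2(\mathbf R^d)$. A *network* is a finite sum $\sum c_ke_k$, and its *active nodes* are those with $c_k\ne0$. The *redundancy* of the dictionary is the least $B$ such that

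$$\sum_k|\langle f,e_k\rangle|^2\le B\|f\|^2\quad\text{for all } f. \tag{4}$$

Equivalently, $\|\sum c_ke_k\|^2\le B\|c\|_2^2$ for all $c$. An orthonormal system has $B=1$, and a union of $J$ orthonormal bases has $B=J$.

A *kernel* is any $g$ with $\|g\|=1$. A dictionary *represents $g$ with $n$ nodes and accuracy $\epsilon$* if every translate $g_b$ is within $\epsilon$ of a network with at most $n$ active nodes and $\|c\|_2\le1$. The active nodes may depend on $b$ in any way.

For an orthonormal system the bound on the weights is no restriction, since the best weights are given by orthogonal projection. In general, some bound is needed. Let $g_{b_k}$ be a dense sequence of translates and let $u_k$ be orthonormal. If the numbers $\tau_k>0$ are small enough, the vectors $u_k$ together with the normalized vectors $u_k+\tau_kg_{b_k}$ have redundancy below $3$. Yet each $g_{b_k}$ is a combination of two of them, with very large weights.

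### B. Radial Kernels

For $L\ge1$ and $0<\epsilon<1$, let $\mathcal R(L,\epsilon)$ be the class of real radial kernels for which there are radii $r,R$ with

$$\|g1_{|x|>r}\|\le\epsilon/8,\qquad \|\hat g1_{|\xi|>R}\|\le\epsilon/8,\qquad rR\le L. \tag{5}$$

Thus $L$ bounds the space-bandwidth product. The class is closed under normalized dilation, and every real radial kernel belongs to it for some $L$. By Chebyshev's inequality, one may take $L=64\epsilon^{-2}\||x|g\|\,\||\xi|\hat g\|$ whenever this is finite. For Gaussians of all widths, this gives $L=16d/(\pi\epsilon^2)$.

## IV. The Trade-Off

For $0\le\theta<1$, define

$$K(\theta)=e^{-\theta}\sqrt{\frac{1+\theta}{1-\theta}},\qquad N(\theta)=\frac{1+\theta}{2}\,e^{1-\theta}. \tag{6}$$

As $\theta$ increases, $K$ increases from $1$ to $\infty$ and $N$ decreases from $e/2$ to $1$. We omit the argument when no confusion can arise.

### A. Redundancy Against Sparsity

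The first result applies to every kernel and every dictionary.

**Theorem 1:** Let $g$ be a kernel, let $0<\epsilon<1$, and consider a dictionary of redundancy $B$. Suppose that every $g_b$ is within $\epsilon$ of a network with $\|c\|_1^2\le M_1$ and $\|c\|_2^2\le M_2$. Then, for all $0<\theta<1$,

$$\left(\frac{M_1}{N^d}\right)^{\theta}\left(\frac{BM_2}{K^d}\right)^{1-\theta}\ge(1-\epsilon)^2. \tag{7}$$

In particular, if the dictionary represents $g$ with $n$ nodes and accuracy $\epsilon$, then for each such $\theta$,

$$B\ge(1-\epsilon)^2K^d\qquad\text{or}\qquad n\ge(1-\epsilon)^2N^d. \tag{8}$$

Appendix A contains the proof. To state the converse, put

$$P=C\,(dL)^5\epsilon^{-9}, \tag{9}$$

where $C$ is a sufficiently large absolute constant.

**Theorem 2:** Let $0\le\theta<1$, $0<\epsilon<1$, and $L\ge1$. There are $\rho>1$, a lattice $\Lambda$, and a real band-limited $\psi$ of unit norm with the following properties. The system (1) is a Riesz basis with $B_0\ge1/2$. It represents every $g\in\mathcal R(L,\epsilon)$ with $n$ nodes and accuracy $\epsilon$, and

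$$B\le PK^d\qquad\text{and}\qquad n\le PN^d. \tag{10}$$

This is proved in Appendix B. Since $P$ does not depend on $\theta$, (8) and (10) locate the boundary of the attainable pairs $(B,n)$ along the whole curve.

The basis does not depend on the kernel. Hence an RBF network with $k$ nodes from $\mathcal R(L,\epsilon)$, arbitrary centers, and output weights $a_i$ can be replaced by a wavelet network with $kPN^d$ active nodes and error at most $\epsilon\sum|a_i|$.

**Corollary 1:** Fix $0<\epsilon<1$. For each $d$, let $g\in\mathcal R(L_d,\epsilon)$, where $\log L_d=o(d)$. The following hold as $d\to\infty$.

1) Fix $0<\theta<1$. The least $n$ with which a dictionary of redundancy at most $K^d$ represents $g$ with accuracy $\epsilon$ satisfies $n^{1/d}\to N$.

2) Fix $0<\theta<1$. Consider unit-norm Riesz bases of condition number at most $K^d$, with no bound on $\|c\|_2$. The infimum $M_1$ of the bounds on $\|c\|_1^2$ that suffice to approximate all $g_b$ within $\epsilon$ satisfies $M_1^{1/d}\to N$.

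3) If $\log(dL_d)=o(\log n)$ and $\log n=o(d)$, the infimum $B$ of the redundancies that allow $g$ to be represented with $n$ nodes and accuracy $\epsilon$ satisfies

$$B^{1/d}\sim\frac1e\sqrt{\frac d{\log n}}. \tag{11}$$

*Proof:* The lower bounds in 1) and 2) follow from (7). In 2), note that $\|c\|_2^2\le4/B_0$, so $BM_2$ may be taken to be at most $4K^d$. For the upper bounds, apply Theorem 2 with $\theta'<\theta$, use $\|c\|_1^2\le n$, and let $\theta'\to\theta$.

For 3), apply (7) with $(1-\epsilon)^2N^d=n$ and (10) with $PN^d=n$. As $\theta\to1$, we have $\log N\sim(1-\theta)/2$ and $K\sim e^{-1}\sqrt{2/(1-\theta)}$. Both choices therefore give (11). ∎

The quantities in 2) have a direct meaning for learning. The condition number governs gradient descent on the squared $L^2$ error. The number $\|c\|_1^2$ is the constant in the bound $\|c\|_1^2/m$ for the squared error of $m$-node approximation [9].

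### B. Counting the Hidden Nodes

Redundancy can also be measured by the total size of the hidden layer, relative to the Nyquist count. The next theorem shows that the same curve results. Its lower bound makes no assumption such as (4).

**Theorem 3:** Let $0<\epsilon<1/4$, $0<\theta<1$, and $g\in\mathcal R(L,\epsilon)$. Choose $R_0$ with $\|\hat g1_{|\xi|>R_0}\|=3\epsilon$, and let $\nu=|R_0U|$ be the corresponding Nyquist density. The following hold for every sufficiently large ball $Q$.

1) Suppose that a dictionary of $m$ nodes approximates each $g_b$, $b\in Q$, within $\epsilon$, with at most $n$ active nodes and $\|c\|_2\le1$. Then

$$m\ge P^{-1}K^d\nu|Q|\qquad\text{or}\qquad n\ge P^{-1}N^d. \tag{12a}$$

2) Some $m$ members of the basis in Theorem 2 approximate each $g_b$, $b\in Q$, within $4\epsilon$, with at most $n$ active nodes and $\|c\|_2\le1$, where

$$m\le PK^d\nu|Q|\qquad\text{and}\qquad n\le PN^d. \tag{12b}$$

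See Appendix C for the proof. By rescaling, a large ball can be replaced by a fixed ball and a narrow kernel.

### C. Exact Orthogonality

At $\theta=0$, Theorem 2 gives a polynomial condition number. For an important class of kernels, it can be reduced to $1$. Call a kernel a *Gaussian mixture* if $g(x)=\int_0^\infty e^{-t|x|^2}d\pi_g(t)$ for a nonnegative measure $\pi_g$. Square-integrable Matérn kernels and inverse multiquadrics are examples.

**Theorem 4:** For each $0<\epsilon<1$ there is a constant $C_\epsilon$ such that the following hold for all $d\ge2$.

1) If an orthonormal system represents a kernel with $n$ nodes and accuracy $\epsilon$, then

$$n\ge(e/2)^d\exp(-C_\epsilon d^{1/3}). \tag{13a}$$

2) There is an orthonormal basis of the form (1), depending only on $d$ and $\epsilon$, that for every $L\ge1$ represents all Gaussian mixtures in $\mathcal R(L,\epsilon)$ with accuracy $\epsilon$ and

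$$n\le(e/2)^d\exp(C_\epsilon d^{1/3})\log(2L). \tag{13b}$$

Appendix D gives the proof.

## V. Examples

### A. Values on the Curve

The table lists values of (6), without the factors $P$ and $(1-\epsilon)^2$. The curve has infinite slope at the orthonormal end, so the first increments of redundancy are the most useful.

| $\theta$ | $K$ | $N$ | $K^{100}$ | $N^{100}$ |
|---|---|---|---|---|
| 0 | 1 | 1.359 | 1 | $2\times10^{13}$ |
| 0.5 | 1.051 | 1.237 | $1.4\times10^2$ | $2\times10^9$ |
| 0.8 | 1.348 | 1.099 | $9\times10^{12}$ | $1.3\times10^4$ |
| 0.95 | 2.415 | 1.025 | $2\times10^{38}$ | 12 |

### B. Separable and Wavelet Packet Networks

The multidimensional network of [1] uses tensor products of a univariate orthonormal system $\{u_k\}$. For Gaussians, this is exponentially worse than (13b). To see this, let $g(x)=\prod g_0(x_i)$ with $\|g_0\|=1$. The sets $\{t:|\langle g_0(\cdot-t),u_k\rangle|^2>1/2\}$ are open, bounded, and disjoint, so they cannot cover the connected set $\mathbf R$. If $t$ is outside all of them and $b=(t,\dots,t)$, every squared coefficient of $g_b$ is at most $2^{-d}$. Hence $n\ge(1-\epsilon^2)2^d$.

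The wavelet packets in a tree of depth $J$ form a union of $J+1$ orthonormal systems, so $B\le J+1$. If $\log J=o(d)$, Theorem 1 gives $n\ge(e/2)^{d-o(d)}$ for every kernel. This holds even when the best packet basis is selected separately for each center.

## VI. Summary

We have found the trade-off between the redundancy of a fixed family of nodes and the number of them needed, with bounded weights, to replace one radial node in $L^2$. It is the curve (6), up to a factor polynomial in the dimension, the space-bandwidth product, and the inverse accuracy. The lower bound holds for all kernels, and wavelet bases attain it for radial ones.

The constructions are existence results. The lattices are chosen by averaging, the dilation is close to $1$, and the wavelets decay slowly because their Fourier transforms are discontinuous. Explicit, well-localized bases with the same performance would be useful. We also do not know whether (12a) remains true without a bound on the weights.

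## Appendix A

Here we prove Theorem 1, in a slightly stronger form that will be needed again. Put $p=2/(1+\theta)$ and $q=2/(1-\theta)$. A direct computation from (6) gives

$$A:=q^{1/q}/p^{1/p}=N^\theta K^{1-\theta}.$$

Let $\|u\|\le1$, and suppose that $F(b)=\langle u,g_b\rangle$ is square integrable. It is the inverse Fourier transform of $\hat u\bar{\hat g}$, whose $L^1$ norm is at most $1$. Since $1/p=\theta+(1-\theta)/2$, Hölder's inequality gives $\|\hat u\bar{\hat g}\|_p\le\|F\|^{1-\theta}$. As $q(1-\theta)=2$, Beckner's inequality yields

$$\int|F|^q\le A^{-qd/2}\int|F|^2. \tag{A1}$$

Now assume only that $\|e_k\|\le1$, that (4) holds, and that the approximation hypothesis holds for $b$ in a set $E\subset XU$ of positive measure. Choose $\eta>0$ with $\epsilon+2\eta<1$, and $r$ with $\|g1_{|x|>r}\|\le\eta$. Let $Q'=(X+r)U$ and $F_k(b)=\langle e_k1_{Q'},g_b\rangle$. By (4),

$$\sum_k\int|F_k|^2\le B\int\|1_{Q'}g_b\|^2db=B|Q'|.$$

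Thus (A1) gives $\int\sum_k|F_k|^q\le A^{-qd/2}B|Q'|$.

For $b\in E$, let $s=\sum c_ke_k$ be the approximating network. Then $\|s\|\le2$ and $\|g_b-1_{Q'}g_b\|\le\eta$, so

$$1-\epsilon-2\eta\le|\langle s,1_{Q'}g_b\rangle|\le\|c\|_p\Big(\sum_k|F_k(b)|^q\Big)^{1/q}.$$

Also, $\|c\|_p^2\le M_1^\theta M_2^{1-\theta}$. Raising to the power $q$, integrating over $E$, and taking the power $2/q=1-\theta$, we obtain

$$M_1^\theta\left(BM_2\frac{|Q'|}{|E|}\right)^{1-\theta}\ge(1-\epsilon-2\eta)^2A^d. \tag{A2}$$

To get (7), take $E=XU$, let $X\to\infty$, and then let $\eta\to0$. The choice $M_1=n$, $M_2=1$ gives (8). ∎

## Appendix B

This appendix proves Theorem 2. The plan is to cut the spectrum of a radial kernel into thin shells, design a wavelet for one shell, and treat the others by dilation. For $\rho=e^\delta$, let

$$T_j=\{\rho^{j-1}<|\xi|\le\rho^j\},\qquad T=T_0,\qquad f^{(j)}(x)=\rho^{jd/2}f(\rho^jx).$$

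### A. Three Lemmas

**Lemma 1:** Let $g\in\mathcal R(L,\epsilon)$ and $\delta>0$. There is a union $Z$ of at most

$$J=2+\delta^{-1}\log(32L/\epsilon)$$

shells with $\|\hat g1_{Z^c}\|\le3\epsilon/8$. Let $\Pi$ be the orthogonal projection onto the functions that vanish off $Z$ and are constant on each shell. If $\delta=\epsilon/(100dL)$, then $\|\hat g-\Pi\hat g\|\le5\epsilon/8$.

*Proof:* With $r,R$ as in (5), put $g^\circ=g1_{|x|\le r}$ and $s=\epsilon/(32r)$. Then

$$\|\widehat{g^\circ}1_{sU}\|^2\le|sU|\,|rU|\le(4rs)^d\le(\epsilon/8)^2.$$

Let $Z$ be the union of the shells meeting $\{s<|\xi|\le R\}$. The first assertion follows from (5).

Now let $\delta=\epsilon/(100dL)$. Each shell in $Z$ has thickness at most $2\delta R$, and the weight $|\xi|^{d-1}$ varies on it by a factor of at most $2$. The one-dimensional Poincaré inequality in the radial variable gives

$$\|(1_Z-\Pi)\widehat{g^\circ}\|\le2\sqrt2\,\delta R\,\|\nabla\widehat{g^\circ}\|\le4\sqrt2\,\pi\delta L\le\epsilon/8.$$

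Replacing $g^\circ$ by $g$ adds at most $\epsilon/8$, and the part outside $Z$ adds at most $3\epsilon/8$. ∎

The next lemma adapts the construction of [14].

**Lemma 2:** Let $V$ be the Voronoi cell of a lattice $\Gamma$. Let $T'=-T'$ be a measurable subset of $T\cap V$ such that $T\setminus T'$ has an interior point. Then $T'$ is contained in a bounded symmetric wavelet set for $\Gamma$ and $\rho$.

*Proof:* Put $E=T\setminus T'$ and $F=V\setminus(T'\cup\{0\})$. For large $k$, the map $\alpha(\xi)=\rho^{-k}\xi$ sends $E$ into $F$.

The set $E$ contains disjoint open balls $O$ and $-O$. For large $k'$ there is $\mu\in\Gamma$ with $V+\mu\subset\rho^{k'}O$. Let $\operatorname{sgn}\xi$ be the sign of the first nonzero coordinate of $\xi$. Then $\beta(\xi)=\rho^{-k'}(\xi+\mu\operatorname{sgn}\xi)$ maps $F$ injectively into $E$.

As in the Cantor–Bernstein theorem, set

$$E_1=\bigcup_{i\ge0}(\beta\alpha)^i(E\setminus\beta F),\qquad F_1=\alpha E_1,\qquad F_2=F\setminus F_1.$$

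Then $\beta F_2=E\setminus E_1$. Let $W=T'\cup F_1\cup\rho^{k'}\beta F_2$. Translations in $\Gamma$ carry these three pieces onto $T',F_1,F_2$, which partition $V\setminus\{0\}$. Powers of $\rho$ carry them onto $T',E_1,E\setminus E_1$, which partition $T$. Hence $W$ is a wavelet set. It is bounded, and it is symmetric because $\alpha$ and $\beta$ are odd. ∎

Define $\Omega$ by $\widehat{1_U}(\xi)=|U|\,\Omega(2\pi|\xi|)$. Put $d_*=(d+1)/2$ and $t_\theta=d_*\sqrt{1-\theta^2}$.

**Lemma 3:** On $[0,t_\theta]$ we have $\Omega>0$, $\;0\le-\Omega'/\Omega\le1$, and $\Omega^2\ge N^{-(d+1)}$.

*Proof:* We use a standard Riccati comparison. The normalized Bessel function $\Omega$ satisfies $\Omega''+2d_*\Omega'/t+\Omega=0$ and $\Omega(0)=1$. As long as $\Omega>0$, the function $y=-\Omega'/\Omega$ is nonnegative, since $(t^{d+1}\Omega')'=-t^{d+1}\Omega$. It satisfies

$$y'=1-2d_*y/t+y^2.$$

For $0<t<d_*$, the right side vanishes at $y=z(t):=t/(d_*+\sqrt{d_*^2-t^2})$. Near zero, $y\sim t/(d+2)$ and $z\sim t/(d+1)$, so $y<z$. At a first point where $y=z$ we would have $y'=0<z'$, which is impossible. Thus $y\le z\le1$, and $\Omega$ stays positive on $[0,d_*]$. The substitution $t=d_*\sqrt{1-u^2}$ now gives

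$$-\log\Omega(t_\theta)\le\int_0^{t_\theta}z\,dt=d_*\int_\theta^1\frac{u\,du}{1+u}=d_*\log N.$$

Since $\Omega$ is decreasing on $[0,t_\theta]$, the lemma follows. ∎

### B. Choice of Parameters

Take $\delta=\epsilon/(100dL)$, let $J$ be as in Lemma 1, and put $\eta=\epsilon/(44\sqrt J)$. Define $f$ by $\hat f=|T|^{-1/2}1_T$.

Let $S$ be the ball of radius $t_\theta/2\pi$ about the origin. Since $N/K=(e/2)\sqrt{1-\theta^2}$, Stirling's formula gives

$$|U||S|=(N/K)^d\,\frac{(1+1/d)^d}{\pi d}\,e^{-\vartheta},\qquad 0<\vartheta<\frac1{3d}.$$

Together with $|T|=(1-e^{-d\delta})|U|$, this yields

$$\frac{(N/K)^d}{2d}\le|U||S|\le(N/K)^d,\qquad \frac{d\delta}2|U|\le|T|\le|U|. \tag{B1}$$

Let $h$ be the multiple of $1_S$ for which

$$\hat h(\xi)=|T|^{-1/2}\,\Omega(t_\theta|\xi|)/\Omega(t_\theta).$$

On $T$, put $a(\xi)=\Omega(t_\theta)/\Omega(t_\theta|\xi|)$, so that $a\hat h=\hat f$ there. Lemma 3 gives $1\ge a\ge e^{-t_\theta\delta}\ge1/2$ and

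$$\|h\|^2=\frac1{|T||S|\Omega(t_\theta)^2}\le H:=\frac{N^{d+1}}{|T||S|}.$$

Set $D_0=|T|H/\eta^2$. By (B1),

$$1\le H\le\frac{6K^d}\delta,\qquad D_0|S|=\frac{N^{d+1}}{\eta^2},\qquad\frac{|U|}{D_0}\le\eta^2. \tag{B2}$$

### C. A Lattice That Serves Most Centers

For a lattice $\Gamma_0$ of covolume $D_0$, consider the following sums over $\mu\in\Gamma_0\setminus0$:

$$X_1=\sum1_U(\mu),\qquad X_2=\sum\frac{|T\cap(U+\mu)|}{|T|},\qquad X_3=\sum\int_T|\hat h(\xi+\mu)|^2d\xi.$$

By Siegel's theorem, their means are $|U|/D_0$, $|U|/D_0$, and $|T|\|h\|^2/D_0$. Each is at most $\eta^2$. Fix $\Gamma_0$ with $X_1+X_2+X_3\le3\eta^2$, and let $\Lambda_0$ be its dual. The integer $X_1$ must vanish, so every point is within $d/2$ of $\Lambda_0$ by [17].

Remove from $T$ all the balls $U+\mu$ with $\mu\ne0$, and also a symmetric pair of very small open balls in $T$. This leaves a symmetric set $T'$ with

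$$|T\setminus T'|\le4\eta^2|T|. \tag{B3}$$

If $\xi\in T'$ and $\mu\neq0$, then $|\xi-\mu|>1\ge|\xi|$. Hence $T'$ lies in the Voronoi cell of $\Gamma_0$ and of each of its sublattices.

Define

$$C_b(\xi)=D_0^{-1}\sum_{\lambda\in\Lambda_0}h(\lambda-b)e^{-2\pi i\lambda\cdot\xi}.$$

For fixed $\xi$, the function $b\mapsto e^{2\pi ib\cdot\xi}C_b(\xi)$ is $\Lambda_0$-periodic. Unfolding the sum shows that its Fourier coefficients are the numbers $\hat h(\xi+\mu)$, $\mu\in\Gamma_0$, with mean value $\hat h(\xi)$. By Parseval's identity, the mean over $b$ of $\int_T|C_b-\widehat{h_b}|^2$ equals $X_3\le3\eta^2$. The mean number of nonzero terms in $C_b$ is $D_0|S|$.

Call $b$ *good* if

$$\int_T|C_b-\widehat{h_b}|^2\le25\eta^2\quad\text{and}\quad\#\big(\Lambda_0\cap(b+S)\big)\le4D_0|S|. \tag{B4}$$

By Markov's inequality, the bad points occupy at most a fraction $3/25+1/4<1/2$ of $\mathbf R^d/\Lambda_0$.

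### D. From Most Centers to All Centers

This step follows the idea of [15]. Choose a prime $\ell$ with $\pi d/\eta\le\ell\le8d/\eta$. By averaging, there is $x_0$ such that fewer than half of the points of $(x_0+\ell^{-1}\Lambda_0)/\Lambda_0$ are bad.

Identify this finite set with $\mathbf F_\ell^d$. Since $1-d/\ell>1/2$, the theorem of [18] gives a two-dimensional subspace every coset of which contains a good point. Let $\Lambda\subset\ell^{-1}\Lambda_0$ be the preimage of that subspace. It contains $\Lambda_0$ and has density $D=\ell^2D_0$.

Every point of $x_0+\ell^{-1}\Lambda_0$ is now a good point plus an element of $\Lambda$. An arbitrary $b$ is within $d/(2\ell)\le\eta/(2\pi)$ of such a point $b'$. Since $\hat f$ is supported in $U$,

$$\|f_b-f_{b'}\|\le2\pi|b-b'|\le\eta. \tag{B5}$$

### E. The Wavelet

The dual $\Gamma$ of $\Lambda$ is a sublattice of $\Gamma_0$, so Lemma 2 gives a wavelet set $W\supset T'$ for $\Gamma$. Put $\kappa=D/|T|=\ell^2H/\eta^2\ge4$ and

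$$\hat\psi=\gamma D^{-1/2}\big(\sqrt\kappa\,a\,1_{T'}+1_{W\setminus T'}\big),$$

where $\gamma>0$ is chosen so that $\|\psi\|=1$. Since $|W|=D$,

$$\gamma^{-2}=1+|T|^{-1}\int_{T'}(a^2-\kappa^{-1})\in[1,2].$$

The function $\hat\psi$ is real and even, so $\psi$ is real. By (2) and (B2), the system (1) is a Riesz basis with

$$B_0\ge1/2,\qquad B\le\kappa\le384\,d^2\delta^{-1}\eta^{-4}K^d. \tag{B6}$$

For good $b$, let $s=\sum_{\lambda\in\Lambda_0}c_\lambda\psi_{0,\lambda}$ with

$$c_\lambda=\gamma^{-1}|T|^{1/2}D_0^{-1}h(\lambda-b).$$

By (B2) and (B4), at most $6N^d/\eta^2$ nodes are active. Since $h^2=\|h\|^2/|S|$ on $S$,

$$\|c\|_2^2\le8|T|\|h\|^2/D_0\le8\eta^2.$$

The error has three parts. On $T'$ we have $\hat s-\widehat{f_b}=a(C_b-\widehat{h_b})$, which has norm at most $5\eta$. The norm of $\hat s$ on $W\setminus T'$ is at most $\gamma\|c\|_2\le3\eta$, by the orthogonality of the exponentials on $W$. The norm of $\widehat{f_b}$ off $T'$ is at most $2\eta$, by (B3). Thus $\|s-f_b\|\le10\eta$.

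Translating by elements of $\Lambda$ and using (B5), we conclude that *every* $f_b$ is within $11\eta$ of a level-zero network with at most $6N^d/\eta^2$ active nodes and $\|c\|_2\le1$. The centers of these nodes lie within a distance of $b$ that is bounded independently of $b$.

### F. Conclusion

Let $g\in\mathcal R(L,\epsilon)$. By Lemma 1, the inverse transform $\tilde g$ of $\Pi\hat g$ satisfies

$$\tilde g=\sum_j\alpha_jf^{(j)},\qquad\sum_j\alpha_j^2\le1,\qquad\|g-\tilde g\|\le5\epsilon/8, \tag{B7}$$

with at most $J$ terms. Approximate the translate of each $f^{(j)}$ by the dilate, at level $j$, of a network constructed above. Add these networks with the factors $\alpha_j$. The result has $\|c\|_2\le1$, at most $6JN^d/\eta^2$ active nodes, and error at most $5\epsilon/8+11\eta\sqrt J<\epsilon$.

Finally, $J=O(dL^2\epsilon^{-2})$ and $\eta^{-2}=O(dL^2\epsilon^{-4})$, with absolute constants. Substituting into the node count and into (B6) gives (10). ∎

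## Appendix C

We prove Theorem 3, keeping the notation of Appendix B. We may assume that $Q$ is centered at the origin for part 1). The argument for part 2) does not depend on the center.

*Lower bound.* We first pass to a kernel whose Fourier transform is uniformly small. Let $g^+$ be the part of $\tilde g$ in the shells with $\rho^j>R_0$. These shells cover $\{|\xi|>R_0\}$, so (B7) gives $\|g^+\|\ge19\epsilon/8$.

Put $u=g^+/\|g^+\|$. Its transform is constant on each of these shells. By (B1), each has measure at least $\tau:=d\delta\nu/2=\epsilon\nu/(200L)$. Hence

$$|\hat u|^2\le1/\tau. \tag{C1}$$

Restrict the Fourier transforms of the $m$ nodes to the same shells, and call the resulting functions $e_k'$. Their norms are at most $1$, and they approximate $g_b^+$ within $13\epsilon/8$ for $b\in Q$. They therefore approximate $u_b$ within $13/19<0.7$, with $\|c\|_2^2\le\epsilon^{-2}$ and $\|c\|_1^2\le n\epsilon^{-2}$.

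Next we discard the directions in which the nodes are too redundant. The positive operator $\sum_k\langle\cdot,e_k'\rangle e_k'$ has trace at most $m$. Set

$$B=\frac{200\,m}{\tau|Q|},$$

and let $\Pi_1$ be the projection onto its eigenvectors with eigenvalues above $B$. The rank of $\Pi_1$ is at most $m/B$. The functions $e_k''=(1-\Pi_1)e_k'$ have norm at most $1$ and satisfy (4).

If $\{v_i\}$ is an orthonormal basis of the range of $\Pi_1$, then (C1) gives

$$\int\|\Pi_1u_b\|^2db=\sum_i\int|\hat v_i|^2|\hat u|^2\le\frac m{B\tau}=\frac{|Q|}{200}.$$

So $\|\Pi_1u_b\|\le0.1$ on a set $E\subset Q$ with $|E|\ge|Q|/2$. For $b\in E$, the functions $e_k''$ approximate $u_b$ within $0.8$, with the same weights.

Apply (A2) to the kernel $u$, with accuracy $0.8$ and tail parameter $0.05$. Once $Q$ is large enough in terms of $u$, we have $|Q'|\le2|Q|$, and therefore

$$n^\theta(4B)^{1-\theta}\ge\frac{\epsilon^2}{100}N^{\theta d}K^{(1-\theta)d}.$$

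Thus $n\ge\epsilon^2N^d/100$ or $B\ge\epsilon^2K^d/400$. Since $m=B\tau|Q|/200$, this proves (12a).

*Upper bound.* In (B7), keep only the terms with $\rho^{j-1}<R_0$. The omitted shells lie in $\{|\xi|>R_0\}$, and $\Pi$ is a contraction on each shell. The error therefore increases by at most $3\epsilon$.

At level $j$, the node centers form a lattice of density $\rho^{jd}D=\kappa|T_j|$. Only those within a bounded distance of $Q$ are used, and only finitely many levels occur. For large $Q$, the total number of nodes is thus at most

$$2\kappa|Q|\sum_{\rho^{j-1}<R_0}|T_j|\le2\kappa\rho^d\nu|Q|\le3\kappa\nu|Q|.$$

With (B6), this proves (12b). ∎

## Appendix D

We prove Theorem 4. The constant $C_\epsilon$ may change from line to line.

For part 1), use (7) with $B=M_2=1$ and $M_1=n$. Since $K\ge1$, it gives $n\ge(1-\epsilon)^{2/\theta}N^d$. Now $\log N\ge\log(e/2)-\theta^2/2$, and the choice $\theta=d^{-1/3}$ yields (13a). The rest of this appendix proves part 2).

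### A. Reduction to One Smooth Shell

For a radial function $g$, regard $\hat g$ as a function of the radius and define the *profile*

$$G(u)=(d|U|)^{1/2}e^{du/2}\hat g(e^u),\qquad u\in\mathbf R.$$

The map $g\mapsto G$ is an isometry into $L^2(\mathbf R)$ that turns normalized dilations into shifts.

Two unit-norm Gaussians whose widths have ratio $e^t$ have inner product $\phi(t)=(\cosh t)^{-d/2}$. Since $\cosh(s+t)\cosh(s-t)\le\cosh^2s\,\cosh^2t$, the arithmetic-geometric mean inequality gives

$$\tfrac12\big(\phi(s+t)+\phi(s-t)\big)\ge\phi(s)\phi(t).$$

For a unit-norm Gaussian mixture, integrate this inequality over pairs of its components. The result is

$$\langle G(\cdot+t),G\rangle\ge\phi(t)\ge1-\tfrac d4t^2.$$

Take $\delta=(\epsilon/4)d^{-2/3}$, and let $\bar G$ be obtained by averaging $G$ over the intervals $((j-1)\delta,j\delta]$. Then

$$\|G-\bar G\|^2\le\frac1\delta\int_0^\delta\|G(\cdot+t)-G\|^2\,dt\le\frac{d\delta^2}6\le(\epsilon/8)^2.$$

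Fix a smooth real $\Phi$ of unit norm, compactly supported in $(-1,0)$, with $\|\Phi-1_{(-1,0)}\|\le\epsilon/8$. In this appendix, $f$ denotes the radial function with profile $F(u)=\delta^{-1/2}\Phi(u/\delta)$. Its spectrum lies in $T$. By the first assertion of Lemma 1, every Gaussian mixture $g\in\mathcal R(L,\epsilon)$ satisfies

$$\Big\|g-\sum_j\alpha_jf^{(j)}\Big\|\le5\epsilon/8,\qquad\sum_j\alpha_j^2\le1, \tag{D1}$$

with at most $J\le C_\epsilon d^{2/3}\log(2L)$ terms.

### B. Spatial Concentration

Let $v(x)=(4\pi^2|x|^2-d_*^2)f(x)$, so that $\hat v=-\Delta\hat f-d_*^2\hat f$. Writing the radial Laplacian in the variable $u$ shows that $v$ has profile

$$e^{-2u}\big(-F''+2F'+(d^2/4-d)F\big)-d_*^2F.$$

Since $|u|\le\delta$ on the support of $F$,

$$\|v\|\le C_\epsilon(\delta^{-2}+d^2\delta+d)\le C_\epsilon d^{4/3}.$$

Put $\eta=\epsilon/40$. Define $r_1$ by $4\pi^2r_1^2=d_*^2+\|v\|/\eta$, and let $\sigma=d_*/(2\pi r_1)<1$. Then

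$$\sigma^{-d}\le\exp(C_\epsilon d^{1/3}),\qquad|f(x)|\le\eta\frac{|v(x)|}{\|v\|}\quad\text{for }|x|>r_1. \tag{D2}$$

The function $\zeta(x)=\Omega(2\pi\sigma|x|)$ has transform $1_{\sigma U}/|\sigma U|$. By Lemma 3 with $\theta=0$,

$$\|\zeta\|^2=\sigma^{-d}/|U|,\qquad\zeta(x)^2\ge(2/e)^{d+1}\quad\text{for }|x|\le r_1. \tag{D3}$$

### C. Sampling

Let $\Gamma$ have covolume $D=|U|/\eta^2$, and let $\Lambda$ be its dual. For a nonzero $y\in L^2$ with spectrum in $U$, put

$$Y(y)=\|y\|^{-2}\sum_{\mu\in\Gamma\setminus0}\int|\hat y(\xi)||\hat y(\xi+\mu)|\,d\xi.$$

Parseval's identity for the $\Gamma$-periodization of $\widehat{y_b}$ gives, for every $b$,

$$\sum_{\lambda\in\Lambda}|y(\lambda-b)|^2\le D\,(1+Y(y))\,\|y\|^2. \tag{D4}$$

By Siegel's theorem, $Y(y)$ has mean $\|\hat y\|_1^2/(D\|y\|^2)\le\eta^2$, and $X=\sum_{\mu\ne0}\int_{U+\mu}|\hat f|^2$ has mean $\eta^2$. Fix $\Gamma$ with

$$Y(f)+Y(v)+Y(\zeta)+X\le4\eta^2.$$

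Define $T'$ as in Appendix B, using this lattice and taking the two extra balls so small that $\|\hat f1_{T\setminus T'}\|^2\le5\eta^2$. Let $W\supset T'$ be given by Lemma 2, and put $\hat\psi=D^{-1/2}1_W$. Then (1) is an orthonormal basis that depends only on $d$ and $\epsilon$.

Consider the series

$$s=\sum_{\lambda\in\Lambda}D^{-1/2}f(\lambda-b)\psi_{0,\lambda},\qquad\hat s=1_W\sum_{\mu\in\Gamma}\widehat{f_b}(\cdot+\mu).$$

By (D4), $\|s\|^2\le1+4\eta^2$. Moreover,

$$\operatorname{Re}\langle s,f_b\rangle\ge\int_W|\hat f|^2-Y(f)\ge1-9\eta^2.$$

Hence $\|s-f_b\|^2\le22\eta^2$. By (D2) and (D4) for $v$, the terms with $|\lambda-b|>r_1$ have total norm at most $2\eta$. Deleting them leaves a network within $7\eta$ of $f_b$. By (D3) and (D4) for $\zeta$, its number of active nodes is at most

$$(e/2)^{d+1}\sum_\lambda\zeta(\lambda-b)^2\le2\eta^{-2}(e/2)^{d+1}\sigma^{-d}. \tag{D5}$$

### D. Conclusion

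Let $f^*$ have transform $\hat f1_{T'}$, so that $\|f-f^*\|\le3\eta$. Replacing $f$ by $f^*$ in (D1) changes the sum by at most $3\eta$, because the shells are disjoint.

Each translate of $f^*$ is within $10\eta$ of one of the networks just constructed, and the error has spectrum in $W$. After dilation, the errors at different levels have spectra in the disjoint sets $\rho^jW$, so they are orthogonal. Their sum with the factors $\alpha_j$ therefore has norm at most $10\eta$.

The total error is at most $5\epsilon/8+13\eta<\epsilon$. Projecting $g_b$ orthogonally onto the selected nodes does not increase the error and ensures $\|c\|_2\le1$. Multiplying (D5) by $J$ and using (D2) gives (13b). ∎

## References

[1] J. Zhang, G. G. Walter, Y. Miao, and W. N. W. Lee, "Wavelet neural networks for function learning," *IEEE Trans. Signal Processing*, vol. 43, pp. 1485–1497, 1995.

[2] Q. Zhang and A. Benveniste, "Wavelet networks," *IEEE Trans. Neural Net.*, vol. 3, pp. 889–898, 1992.

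[3] Y. C. Pati and P. S. Krishnaprasad, "Analysis and synthesis of feedforward neural networks using discrete affine wavelet transformations," *IEEE Trans. Neural Net.*, vol. 4, pp. 73–85, 1993.

[4] E. P. Simoncelli, W. T. Freeman, E. H. Adelson, and D. J. Heeger, "Shiftable multiscale transforms," *IEEE Trans. Inform. Theory*, vol. 38, pp. 587–607, 1992.

[5] R. Schaback, "Error estimates and condition numbers for radial basis function interpolation," *Adv. Comput. Math.*, vol. 3, pp. 251–264, 1995.

[6] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Condition number estimates," arXiv:2610.09357, 2026.

[7] T. Hangelbroek and A. Ron, "Nonlinear approximation using Gaussian kernels," *J. Funct. Anal.*, vol. 259, pp. 203–219, 2010.

[8] B. S. Kashin, "Approximation properties of complete orthonormal systems," *Trudy Mat. Inst. Steklov*, vol. 172, pp. 187–191, 1985.

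[9] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[10] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, pp. 159–182, 1975.

[11] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2017, pp. 47–66.

[12] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inform. Theory*, vol. 40, pp. 409–417, 1994.

[13] C. de Boor, R. A. DeVore, and A. Ron, "Approximation from shift-invariant subspaces of $L_2(\mathbf R^d)$," *Trans. Amer. Math. Soc.*, vol. 341, pp. 787–806, 1994.

[14] X. Dai, D. R. Larson, and D. M. Speegle, "Wavelet sets in $\mathbf R^n$," *J. Fourier Anal. Appl.*, vol. 3, pp. 451–456, 1997.

[15] O. Ordentlich, O. Regev, and B. Weiss, "New bounds on the density of lattice coverings," *J. Amer. Math. Soc.*, vol. 35, pp. 295–308, 2022.

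[16] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, pp. 340–347, 1945.

[17] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, pp. 625–635, 1993.

[18] S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan, "Kakeya-type sets in finite vector spaces," *J. Algebraic Combin.*, vol. 34, pp. 337–355, 2011.
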